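# The Worst-Case Tail of the Excess Risk of Kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the excess reconstruction error of kernel PCA at confidence level $1-e^{-x}$, for a bounded kernel and $n$ i.i.d. observations. The bound is non-asymptotic, allows an infinite-dimensional feature space, and covers all ranks $d$ on one event. For every injective covariance operator it is asymptotically equal to the worst-case quantile, constant included, in two regimes. The first is $x$ proportional to $n$, outside countably many ratios. The second is $1\ll x\ll n$, provided $\lambda_d>\lambda_{d+1}$. Under this gap condition we give the optimal coefficient of the confidence term in closed form, both over the whole range of $x$ and in the second regime. The main tool is an exponential moment inequality for a regularized Belavkin–Staszewski relative entropy of the empirical covariance operator.

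## 1 Introduction

Kernel PCA compresses data by projecting their feature vectors on the first $d$ eigenvectors of the empirical covariance operator. Its statistical cost is the excess risk, that is, the additional reconstruction error compared with the best $d$-dimensional subspace. A guarantee for the method should say how this cost depends on the spectrum and on the required confidence.

Finite-sample guarantees go back to Shawe-Taylor, Williams, Cristianini and Kandola [17]. Fast rates were obtained by Zwald, Bousquet and Blanchard [19]; see also [4]. Suppose that $k(X,X)\le M$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the kernel operator, and let $\delta_d=\lambda_d-\lambda_{d+1}>0$. Theorem 7 of [19] bounds the excess risk, with probability at least $1-e^{-x}$, by

$$
705\inf_{p\ge0}\Big\{\frac{B_dp}{n}+4\sqrt{\frac dn\sum_{j>p}\lambda_j(K_2)}\Big\}+\frac{x(22M+27B_d)}{n},
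\qquad B_d=\frac{2\sqrt{\mathbb Ek^4(X,X')}}{\delta_d}. \tag{1}
$$

Here $K_2$ is the integral operator of $k^2$ and $X'$ is an independent copy of $X$. Later work, reviewed in Section 5, has clarified the typical size of the excess risk.

Our subject is its tail. Under the assumptions of (1), one consequence of our main theorem is the bound

$$
M\,\frac{\sqrt{\lambda_d+\eta}+\sqrt{\lambda_{d+1}+\eta}}{\sqrt{\lambda_d+\eta}-\sqrt{\lambda_{d+1}+\eta}}
\left[1-e^{-x/n}+\frac{2N}{n}\log\Big(4+\frac{2x}{N}\Big)\right],
\qquad N=\sum_j\frac{\lambda_j}{\lambda_j+\eta}, \tag{2}
$$

for any fixed $\eta>0$. When the covariance is injective, the limit of the leading factor as $\eta\to0$ cannot be lowered, whatever the spectrum.

The full theorem is finer than (2) and needs no gap. For injective covariances it matches the worst-case quantile asymptotically when $x/n$ tends to a positive limit outside a countable set. With a gap, it also does so when $1\ll x\ll n$. It further controls a weighted sum of the excess risks of all higher ranks at no extra cost. Throughout, optimality refers to kernel PCA under the worst distribution with a given covariance and kernel bound. For a particular distribution, (1) can still be the smaller bound.

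We do not use localized Rademacher averages. Instead we follow an operator relative entropy as the observations are added one at a time. This is inspired by the analysis of matrix prediction by Koolen, Kotłowski and Warmuth [9]. The choice of entropy, and the worst-case distributions, come from Matsumoto's reverse tests [11].

Section 2 fixes the notation and introduces the entropy. Section 3 proves that it concentrates, and Section 4 contains the results on kernel PCA. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Operators and Projectors

All operators act on a real separable Hilbert space $\mathcal H$. We write $\langle S,T\rangle=\operatorname{tr}S^*T$ for the Hilbert–Schmidt inner product, $\|\cdot\|$ for the operator norm, and $A+\eta$ for $A+\eta I$. The orthogonal projector on $V$ is $\Pi_V$, and $\Pi^\perp=I-\Pi$.

A *leading $d$-space* of a compact positive operator $A$ is a space spanned by orthonormal eigenvectors for its $d$ largest eigenvalues. By Fan's theorem it maximizes $\operatorname{tr}A\Pi_V$ among spaces of dimension $d$.

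Let $\Pi,\Pi'$ be projectors of the same finite rank. Let $T$ be bounded, self-adjoint and commuting with $\Pi$, with $T\ge\mu$ on the range of $\Pi$ and $T\le\mu$ on its kernel. Since $(\Pi-\Pi')^2=\Pi-\Pi\Pi'\Pi+\Pi^\perp\Pi'\Pi^\perp$, we have

$$
\operatorname{tr}T(\Pi-\Pi')=\operatorname{tr}|T-\mu|(\Pi-\Pi')^2\ge0. \tag{3}
$$

This is the identity of [14, Lemma 2.6].

### 2.2 A Relative Entropy for Operators

For $a,b>0$ let $h(a,b)=a\log(a/b)-a+b$. Taylor's formula and convex duality give

$$
h(a,b)=\int_0^1\frac{(1-s)(a-b)^2}{(1-s)b+sa}\,ds=\sup_{\theta\in\mathbb R}\{a\theta-b(e^\theta-1)\}. \tag{4}
$$

Call a pair $(A,B)$ of bounded self-adjoint operators *admissible* if both are bounded below by a positive multiple of $I$ and $\Delta=A-B$ is Hilbert–Schmidt. For such a pair put $C_s=(1-s)B+sA$ and

$$
D(A\|B)=\int_0^1(1-s)\operatorname{tr}\big(\Delta C_s^{-1}\Delta\big)\,ds .
$$

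This is the unnormalized form of the relative entropy of Belavkin and Staszewski [3].

**Lemma 1.** *Let $(A,B)$ be admissible.*

1. *$D$ is positively homogeneous, jointly convex, and lower semicontinuous for the operator norm. It does not increase if the same positive operator is added to both arguments, or if both are compressed to the same subspace.*
2. *If $Z$ is a rank-one projector and $\beta>0$, then $D(A+Z\|B+\beta Z)\le D(A\|B)+h(1,\beta)$.*
3. *There are linearly independent vectors $z_l$ and a bounded sequence $t_l>0$ such that, with strongly convergent operator sums,*
$$
B=\sum_l z_l\otimes z_l,\qquad A=\sum_l t_l\,z_l\otimes z_l,\qquad D(A\|B)=\sum_l\|z_l\|^2h(t_l,1).
$$
4. *If $A$ and $B$ have orthonormal eigenbases $(v_i)$ and $(u_j)$, with eigenvalues $a_i$ and $b_j$, then $D(A\|B)\ge\sum_{i,j}\langle v_i,u_j\rangle^2h(a_i,b_j)$.*
5. *For $0<t<1$, $\ D(B+t\Delta\|B)\ge\big(t+(1-t)\log(1-t)\big)D(A\|B)$.*

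Part 3 is the minimal reverse test of [11]. Part 4 is the Hiai–Petz comparison with the Umegaki entropy [8], written as in [13]. Appendix A proves the lemma in the form needed here.

### 2.3 Assumptions and Notation

The observations $X_1,\dots,X_n$ are independent with law $P$. From now on $\mathcal H$ is the reproducing kernel Hilbert space of $k$, and $\varphi_X=k(X,\cdot)$. We work under the hypothesis of [19].

**Assumption 1.** The functions $k(z,\cdot)$ are measurable, $\mathcal H$ is separable, and $k(X,X)\le M$ almost surely.

Set
$$
C_X=\varphi_X\otimes\varphi_X,\qquad \Sigma=\mathbb EC_X,\qquad \Sigma_n=\frac1n\sum_{i=1}^nC_{X_i},
$$
and exclude the trivial case $\Sigma=0$. The nonzero eigenvalues of $\Sigma$ are those of the kernel operator. The nonzero eigenvalues of $\Sigma_n$ are those of the Gram matrix $K_{1,n}=(k(X_i,X_j)/n)$ [19, Theorem 1].

Eigenvalue sequences are non-increasing and padded with zeros. We fix orthonormal eigenvectors $u_j$ of $\Sigma$ for the $\lambda_j$, completed to a basis by null vectors if necessary. Ranks satisfy $1\le d<\dim\mathcal H$.

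For $\eta,x>0$ and a positive Hilbert–Schmidt operator $A$, define

$$
D_\eta(A)=D(A+\eta\,\|\,\Sigma+\eta),\qquad
N_\eta=\operatorname{tr}\Sigma(\Sigma+\eta)^{-1},\qquad
L_\eta(x)=2N_\eta\log\Big(4+\frac{2x}{N_\eta}\Big).
$$

By Lemma 1(1), $D_\eta(A)$ is non-increasing in $\eta$.

## 3 General Results on Covariance Operators and Gram Matrices

### 3.1 Concentration in Relative Entropy

We begin with the effect of a single observation. The proof is in Appendix B.

**Lemma 2.** *Suppose Assumption 1 holds with $M=1$. Let $c>0$, and let $(A,B)$ and $(A,B-c\Sigma)$ be admissible. Then*
$$
\log\mathbb E\exp D(A+C_X\|B)\le D(A\|B-c\Sigma)+c\operatorname{tr}\Sigma B^{-1}+c-1-\log c .
$$

Iteration gives the main result of this section. The scale $c$ will be useful because $\Sigma_n$ and $\Sigma_n/c$ have the same leading spaces.

**Theorem 1.** *Under Assumption 1, let $\eta,c,w>0$ and $\gamma=1-\log(1+w)/w$. Then*
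$$
\mathbb E\exp\Big(\frac{\gamma cn}{M}D_\eta(\Sigma_n/c)\Big)\le(1+w)^{N_\eta}\,e^{n(c-1-\log c)} .
$$

*Proof.* By homogeneity, take $M=1$. For $0\le i\le n$ put
$$
\tau_i=\frac{cn}{w}+ci,\qquad A_i=\sum_{j\le i}C_{X_j}+\tau_0\Sigma+\tau_i\eta,\qquad B_i=\tau_i(\Sigma+\eta),\qquad \Phi_i=D(A_i\|B_i).
$$
Then $\Phi_0=0$. Condition on $X_1,\dots,X_{i-1}$ and apply Lemma 2 to $(A_{i-1}+c\eta,B_i)$. Since $B_i-c\Sigma=B_{i-1}+c\eta$, Lemma 1(1) gives
$$
\log\mathbb E\big[e^{\Phi_i}\mid X_1,\dots,X_{i-1}\big]\le\Phi_{i-1}+\frac{cN_\eta}{\tau_i}+c-1-\log c .
$$
We have $\sum_{i=1}^n c/\tau_i\le\log(\tau_n/\tau_0)=\log(1+w)$. Hence $\mathbb Ee^{\Phi_n}$ is at most the right-hand side of the claim. Finally, with $t=cn/\tau_n=w/(1+w)$, Lemma 1(5) gives
$$
\Phi_n=\tau_nD_\eta\big((1-t)\Sigma+t\Sigma_n/c\big)\ge\gamma cn\,D_\eta(\Sigma_n/c).\qquad\square
$$

**Corollary 1.** *Under Assumption 1, fix $\eta,x>0$. With probability at least $1-e^{-x}$,*
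$$
D_\eta(\Sigma_n)\le\frac{M(x+L_\eta(x))}{n}. \tag{5}
$$
*There is also a deterministic $c>1$ such that, with probability at least $1-e^{-x}$,*
$$
D_\eta(\Sigma_n/c)\le y_{n,\eta}(x):=M\big(1-e^{-x/n}\big)+\frac{ML_\eta(x)}{n}. \tag{6}
$$

*Proof.* Put $u=x/N_\eta$, $w=3+2u$, $\ell=\log(1+w)$ and $z=(x+N_\eta\ell)/n$. The inequality $2\log(4+2u)\le3+u$ holds at $u=0$, and for $u>0$ by differentiation. Thus $u+2\ell\le w$, and
$$
\frac{nz}{\gamma}=x+N_\eta\ell\,\frac{u+w}{w-\ell}\le x+L_\eta(x).
$$
By Theorem 1 and Markov's inequality, with probability at least $1-e^{-x}$,
$$
D_\eta(\Sigma_n/c)\le \frac{M(z+c-1-\log c)}{c\gamma}.
$$
The choice $c=1$ gives (5). For $c=e^z$ the bound is $M(1-e^{-z})/\gamma$. The function $z-1+e^{-z}$ is non-negative and increasing on $[0,\infty)$, so
$$
\frac{1-e^{-z}}{\gamma}\le\frac z\gamma-\Big(\frac xn-1+e^{-x/n}\Big).
$$
This gives (6). $\square$

The coefficient of $x$ in (5) is exactly $M/n$. The remainder $L_\eta(x)$ is logarithmic in $x$ and does not depend on $n$.

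### 3.2 Eigenvalues

A single inequality now controls all the eigenvalues of the Gram matrix.

**Corollary 2.** *Under Assumption 1, for $\eta,x>0$, with probability at least $1-e^{-x}$,*
$$
\sum_{j\ge1}h\big(\lambda_j(K_{1,n})+\eta,\ \lambda_j+\eta\big)\le\frac{M(x+L_\eta(x))}{n}.
$$

*Proof.* In finite dimension the matrix $(\langle v_i,u_j\rangle^2)$ is doubly stochastic. By Birkhoff's theorem and the rearrangement inequality, the sum in Lemma 1(4) is at least $\sum_jh(a_j,b_j)$ when both sequences are ordered. Apply this to the compressions of $\Sigma_n+\eta$ and $\Sigma+\eta$ to increasing finite-dimensional spaces with dense union. Their eigenvalues converge, so Lemma 1(1), Fatou's lemma and (5) give the result. $\square$

## 4 Application to Kernel PCA

The reconstruction error of a subspace $V$ is $R(V)=\mathbb E\|\varphi_X-\Pi_V\varphi_X\|^2$. In dimension $d$ it is minimized by $V_d=\operatorname{span}(u_1,\dots,u_d)$. The excess risk of a $d$-dimensional space is
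$$
\mathcal E_d(V)=R(V)-R(V_d)=\operatorname{tr}\Sigma(\Pi_{V_d}-\Pi_V).
$$
Kernel PCA returns the span $V_{n,d}$ of the first $d$ eigenvectors of $\Sigma_n$. Ties may be broken by any measurable rule.

### 4.1 Bound on the Excess Risk

Define
$$
\Psi_{d,\eta}(y)=\sup\big\{\mathcal E_d(V):\ V\text{ is a leading $d$-space of some }A\ge0\text{ with }D_\eta(A)\le y\big\}.
$$
This function is non-decreasing in $y$ and $\eta$, and it depends on $P$ only through the spectrum of $\Sigma$. To estimate it, put
$$
s_j=\sqrt{\lambda_j+\eta},\qquad \nu_d(\eta)=\sum_{j=d+1}^{2d}(\lambda_j+\eta).
$$
When $\delta_d>0$, also put
$$
\kappa_d(\eta)=\frac{s_d+s_{d+1}}{s_d-s_{d+1}},\qquad
\rho_d(\eta)=\frac{2s_d^2s_{d+1}^2}{s_d^4-s_{d+1}^4},\qquad
J_d(\eta)=(s_d-s_{d+1})^2 .
$$
Note that $\kappa_d(\eta)J_d(\eta)=\delta_d$.

The next lemma is deterministic. It takes the place of the variance inequality in [19, Lemma 3], and is proved in Appendix B.

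**Lemma 3.** *Let $\eta>0$ and $y\ge0$.*

(a) *If $V_1'\subset V_2'\subset\cdots$ are leading spaces of a positive Hilbert–Schmidt operator $A$, then for every $d$,*
$$
\sum_{l\ge d}\frac{s_l-s_{l+1}}{s_d+s_{l+1}}\,\mathcal E_l(V_l')\le D_\eta(A).
$$
*In particular, $\Psi_{d,\eta}(y)\le\kappa_d(\eta)\,y$ if $\delta_d>0$.*

(b) *With no gap condition, $\Psi_{d,\eta}(y)\le y+2\sqrt{\nu_d(\eta)\,y}$.*

(c) *If $\delta_d>0$, then*
$$
\Psi_{d,\eta}(y)\le y\left(\rho_d(\eta)+\frac13\sqrt{\frac{y}{J_d(\eta)}}+\frac{3\kappa_d(\eta)\,y}{J_d(\eta)}\right).
$$

We can now state the main result.

**Theorem 2.** *Under Assumption 1, fix $\eta,x>0$ and let*
$$
y=M\big(1-e^{-x/n}\big)+\frac{2MN_\eta}{n}\log\Big(4+\frac{2x}{N_\eta}\Big).
$$
*With probability at least $1-e^{-x}$, simultaneously for all $d$,*
$$
R(V_{n,d})-R(V_d)\le\Psi_{d,\eta}(y) \tag{7}
$$
*and*
$$
\sum_{l\ge d}\frac{s_l-s_{l+1}}{s_d+s_{l+1}}\big(R(V_{n,l})-R(V_l)\big)\le y. \tag{8}
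$$
*On this event the excess risk of rank $d$ is at most $y+2\sqrt{\nu_d(\eta)y}$. If $\delta_d>0$, it is also at most*
$$
y\,\min\left\{\kappa_d(\eta),\ \ \rho_d(\eta)+\frac13\sqrt{\frac{y}{J_d(\eta)}}+\frac{3\kappa_d(\eta)\,y}{J_d(\eta)}\right\}. \tag{9}
$$

*Proof.* On the event (6), the operator $A=\Sigma_n/c$ satisfies $D_\eta(A)\le y$, and the $V_{n,l}$ are nested leading spaces of $A$. Apply the definition of $\Psi_{d,\eta}$ and Lemma 3. $\square$

The first entry of the minimum is (2). For a simpler form, take $\eta=\lambda_d$. Then $\kappa_d(\eta)\le8\lambda_d/\delta_d$, $L_\eta(x)\le3N_\eta+x$ and $\lambda_dN_\eta\le d\lambda_d+R(V_d)$. So if $\delta_d>0$, with probability at least $1-e^{-x}$,
$$
R(V_{n,d})-R(V_d)\le\frac{8M}{n\delta_d}\Big(2\lambda_dx+3\big(d\lambda_d+R(V_d)\big)\Big). \tag{10}
$$

Here are two examples, with implied constants depending only on $\alpha$.

- If $\lambda_j\propto e^{-\alpha j}$ with $\alpha>0$, then (10) is $O(M(x+d)/n)$. The constant $B_d$ in (1) grows like $e^{\alpha d}$.
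- If $\lambda_j\propto j^{-\alpha}$ with $\alpha>1$, then (10) is $O(Md(x+d)/n)$. For $\eta=\lambda_d$ and $d\le l<2d$, the weights in (8) are at least $\delta_l/(8\lambda_d)$, which has order $1/d$. On the same event, the average excess risk of these ranks is therefore $O(M(x+d)/n)$.

### 4.2 Optimality

Fix $M$, a rank $d$, and an injective positive operator $\Sigma$ with $\operatorname{tr}\Sigma\le M$. Let $q_n(x)$ be the supremum of the $(1-e^{-x})$-quantile of $\mathcal E_d(V_{n,d})$ over all kernels and distributions that satisfy Assumption 1 and have covariance $\Sigma$, up to isometry. Every law on the ball of radius $\sqrt M$ with second moment operator $\Sigma$ is included, through the linear kernel.

Theorem 2 says that
$$
q_n(x)\le\bar q_n(x):=\inf_{\eta>0}\Psi_{d,\eta}\big(y_{n,\eta}(x)\big).
$$
Put $\Psi_d=\inf_{\eta>0}\Psi_{d,\eta}$. This function is monotone, so it has at most countably many discontinuities.

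**Theorem 3.** *Let $\Sigma$ be positive and injective, with $\operatorname{tr}\Sigma\le M$.*

(i) *If $x_n/n\to r\in(0,\infty)$ and $y=M(1-e^{-r})$, then*
$$
\Psi_d(y-)\le\liminf_n q_n(x_n)\le\limsup_n\bar q_n(x_n)\le\Psi_d(y+).
$$
*Thus $q_n(x_n)$ and $\bar q_n(x_n)$ both tend to $\Psi_d(y)$ whenever $\Psi_d$ is continuous at $y$.*

(ii) *If $\delta_d>0$, $x_n\to\infty$ and $x_n/n\to0$, then*
$$
q_n(x_n)\sim\bar q_n(x_n)\sim\frac{2\lambda_d\lambda_{d+1}}{\lambda_d^2-\lambda_{d+1}^2}\cdot\frac{Mx_n}{n}.
$$

(iii) *If $\delta_d>0$, the smallest $\kappa$ such that $\limsup_nq_n(nr)\le\kappa M(1-e^{-r})$ for all $r>0$ is*
$$
\kappa_d(0)=\frac{\sqrt{\lambda_d}+\sqrt{\lambda_{d+1}}}{\sqrt{\lambda_d}-\sqrt{\lambda_{d+1}}}.
$$

The proof is in Appendix B. The two constants correspond to two ways in which PCA can fail. In (ii), the $d$-th eigenvector turns slightly towards the next one. In (iii), the two eigenvalues change places.

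The remainder $L_\eta(x)$ cannot be dropped in general. Suppose that $\dim\mathcal H=2d$ and that $\Sigma$ has two distinct positive eigenvalues, each of multiplicity $d$. Then $N_\eta\le2d$, and the proof of (ii) gives a law for which $n\mathcal E_d(V_{n,d})$ converges in distribution to $M\rho_d(0)\chi_d^2/2$. The relevant quantile of $\chi^2_d/2$ is asymptotic to $d/2$ as $d\to\infty$ with $x$ fixed. It is $x+(d/2-1)\log x+O(1)$ as $x\to\infty$ with $d$ fixed.

## 5 Discussion

We first compare with (1). If $K_2$ has infinite rank, $n$ times the first term of (1) tends to infinity, while (2) is $O(1/n)$ for fixed $x$.

As $\eta\to0$, the coefficient of $x/n$ in (2) tends to $M\kappa_d(0)\le4M\lambda_d/\delta_d$. Since $\sqrt{\mathbb Ek^4(X,X')}\ge\mathbb Ek^2(X,X')=\sum_j\lambda_j^2$, every distribution satisfies
$$
\frac{22M+27B_d}{M\kappa_d(0)}\ge\frac{13\sum_j\lambda_j^2}{M\lambda_d}.
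$$
The right side is unbounded as $\lambda_d\to0$. For any spectrum, one may also put mass $\lambda_j/M$ at $\sqrt Mu_j$ and the rest at $0$. Then $\mathbb Ek^4(X,X')=M^2\sum_j\lambda_j^2$, and the ratio is at least $13\sqrt d$. On the other hand, (1) uses fourth moments, which our bound ignores, and it can be smaller when those moments are small. Both bounds may be used together after replacing $x$ by $x+\log2$.

The rate $1/n$ at a fixed gap was already known. Reiß and Wahl [14, Proposition 2.2] bound the excess risk by $2\|\Sigma_n-\Sigma\|_{\rm HS}^2/\delta_d$. With McDiarmid's inequality this gives $2M^2(1+\sqrt x)^2/(n\delta_d)$. Up to constants, (10) replaces one factor $M$ by $\lambda_d$ in the confidence term, and by $d\lambda_d+R(V_d)\le M$ in the other term.

The finer results of [14], and the high-probability bounds of Milbradt and Wahl [12], assume that the features are sub-Gaussian relative to their covariance. This can give much smaller risks, but it does not follow from a bound on the kernel. Wahl [18] proves lower bounds on the expected risk of arbitrary estimators for Gaussian data. Our lower bounds concern the quantiles of PCA itself.

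For bounded data, Rudi, Canas and Rosasco [15] bound the reconstruction error under eigenvalue decay. Martinez-Taboada and Ramdas [10] derive gap-free excess risk bounds from empirical Bernstein inequalities in operator norm. El Hanchi, Erdogdu and Maddison [7] find the limit law of the excess risk for a fixed finite-dimensional distribution with a gap. Their finite-sample bound needs only fourth moments, holds beyond a minimal sample size, and is proportional to $e^x$. Expansions for growing effective rank are given in [6]. To our knowledge, none of these works determines the worst-case quantiles of Theorem 3 or contains (8).

Theorem 1 is an operator counterpart of Agrawal's inequality for the multinomial relative entropy [1], with an effective dimension in place of the alphabet size. In [9], matrix versions of the Laplace and Krichevsky–Trofimov predictors are shown to have the same worst-case regret as the classical ones, for the Umegaki entropy. Lemma 2 is a one-step bound in that spirit for the larger Belavkin–Staszewski entropy. Bach [2] studied quantum entropies of kernel covariance operators. Ruibal Ortigueira et al. [16] connect the Belavkin–Staszewski entropy with asymptotic large deviations of sampled pure states. What Theorem 1 adds is a finite-sample inequality that is uniform over distributions and valid in infinite dimension.

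## 6 Conclusion

For a bounded kernel, one relative entropy inequality controls the excess risk of kernel PCA at all ranks and at any prescribed confidence level. For injective covariances, the resulting bound gives the exact worst-case quantile in the regimes of Theorem 3. We have not determined that quantile for bounded $x$, nor for $x=o(n)$ when $\lambda_d=\lambda_{d+1}$. We also leave open whether an estimator that uses more of the data than $\Sigma_n$ can have a lighter worst-case tail.

## A Properties of the Relative Entropy

*Proof of Lemma 1.* Write $g(s)=\operatorname{tr}\Delta C_s^{-1}\Delta$. Completing the square gives
$$
g(s)=\sup_T\big\{2\langle T,\Delta\rangle-\langle T,C_sT\rangle\big\}, \tag{11}
$$
where it suffices to take $T$ of finite rank.

(1) Formula (11) is a supremum of norm-continuous linear functions of $(A,B)$. This gives homogeneity, convexity and, with Fatou's lemma, lower semicontinuity. Adding a positive operator to both arguments increases $C_s$ and preserves $\Delta$. Compressing by $\Pi$ restricts the supremum to $T=\Pi T\Pi$.

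(2) Let $Z=e\otimes e$ and $c_s=(1-\beta)s+\beta$. The expression in (11) changes by
$$
2(1-\beta)\langle e,Te\rangle-c_s\|T^*e\|^2\le(1-\beta)^2/c_s .
$$
Integrate using (4).

(3) The operator $B^{-1/2}AB^{-1/2}$ is a compact perturbation of $I$. Let $(e_l)$ be an orthonormal eigenbasis, with eigenvalues $t_l$, and put $z_l=B^{1/2}e_l$. This gives the two expansions, and
$$
g(s)=\sum_l\|z_l\|^2\frac{(t_l-1)^2}{1-s+st_l}. \tag{12}
$$
Integrate using (4).

(4) For $T$ of finite rank, the expansions in (3) of the lemma give
$$
2\langle T,\Delta\rangle-s\langle T,AT\rangle-(1-s)\langle T,TB\rangle
=\sum_l\Big(2(t_l-1)\langle z_l,Tz_l\rangle-st_l\|T^*z_l\|^2-(1-s)\|Tz_l\|^2\Big).
$$
Both $\|Tz_l\|$ and $\|T^*z_l\|$ are at least $|\langle z_l,Tz_l\rangle|/\|z_l\|$. So the right side is at most the sum (12). With $T_{ij}=\langle v_i,Tu_j\rangle$, the left side equals
$$
\sum_{i,j}\Big(2T_{ij}(a_i-b_j)\langle v_i,u_j\rangle-\big(sa_i+(1-s)b_j\big)T_{ij}^2\Big).
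$$
Take the supremum over finitely supported $(T_{ij})$ and integrate using (4).

(5) A change of variable gives
$$
D(B+t\Delta\|B)=\int_0^1\frac{(t-s)_+}{1-s}\,(1-s)g(s)\,ds .
$$
The first factor is non-increasing in $s$, and its integral is $t+(1-t)\log(1-t)$. The function $(1-s)g(s)=\operatorname{tr}\Delta\big(B+\frac{s}{1-s}A\big)^{-1}\Delta$ is also non-increasing. Chebyshev's integral inequality gives the claim. $\square$

## B Proofs

### Proof of Lemma 2

Let $C_s=(1-s)B+sA$ and $Y=\int_0^1C_s^{-1}A^2C_s^{-1}\,ds$. Since $(1-s)\Delta=A-C_s$,
$$
(1-s)^2\Delta C_s^{-1}\Delta=AC_s^{-1}A-2A+C_s .
$$
Let $G\ge0$ be trace class, with $(A,B-G)$ admissible. Subtracting this identity from the one for $(A,B-G)$, and then taking traces, gives
$$
D(A\|B-G)-D(A\|B)=-\operatorname{tr}G+\int_0^1\frac{\operatorname{tr}A\big[(C_s-(1-s)G)^{-1}-C_s^{-1}\big]A}{1-s}\,ds. \tag{13}
$$
The operator in brackets is at least $(1-s)C_s^{-1}GC_s^{-1}$. For $G=c\Sigma$ we obtain
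$$
D(A\|B)+c\operatorname{tr}(Y-I)\Sigma\le D(A\|B-c\Sigma). \tag{14}
$$

Next let $e$ be a unit vector and $Z=e\otimes e$. Put
$$
a=\langle e,Ye\rangle>0,\qquad b=\langle e,B^{-1}e\rangle,\qquad \beta=\frac1{a+b}.
$$
As $\beta b<1$, the pair $(A,B-\beta Z)$ is admissible. Apply (13) to $G=\beta Z$. The Sherman–Morrison formula and $(1-s)C_s^{-1}\le B^{-1}$ give
$$
D(A\|B-\beta Z)-D(A\|B)
=-\beta+\int_0^1\frac{\beta\|AC_s^{-1}e\|^2\,ds}{1-(1-s)\beta\langle e,C_s^{-1}e\rangle}
\le-\beta+\frac{\beta a}{1-\beta b}=1-\beta .
$$
By Lemma 1(2),
$$
D(A+Z\|B)-D(A\|B)\le1-\beta+h(1,\beta)=\log(a+b).
$$

Almost surely $C_X=tZ$ for such a $Z$ and some $t\in[0,1]$. Convexity of $D$ then gives
$$
e^{D(A+C_X\|B)-D(A\|B)}\le(a+b)^t\le1-t+t(a+b)=1+\operatorname{tr}(Y+B^{-1}-I)C_X .
$$
Take expectations, use $\log(1+u)\le cu+c-1-\log c$, and conclude with (14). $\square$

### Proof of Lemma 3

Write $B=\Sigma+\eta$, with eigenvalues $b_j$. Put $\Pi_l=\Pi_{V_l}$ and $\Pi_l'=\Pi_{V_l'}$. For $\alpha_0>0$ and finitely many $\alpha_l\ge0$, let
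$$
G=\alpha_0I+\sum_l\alpha_l\Pi_l,\qquad F=\alpha_0I+\sum_l\alpha_l\Pi_l'.
$$
Choose an eigenbasis $(v_i)$ of $A$ adapted to the $V_l'$. Let $f_i$ and $g_j$ be the eigenvalues of $F$ and $G$ on $v_i$ and $u_j$. Apply Lemma 1(4), and then (4) with $\theta=\log(f_i/g_j)$ in each term:
$$
D_\eta(A)\ge\operatorname{tr}(A+\eta)(\log F-\log G)+\operatorname{tr}BG^{-1}(G-F).
$$
The sums converge absolutely, because only finitely many $f_i$ and $g_j$ differ from $\alpha_0$. The spaces are nested, so $\log F-\log G$ is a non-negative combination of the $\Pi_l'-\Pi_l$. By Fan's theorem the first trace is non-negative. Therefore
$$
D_\eta(A)\ge\sum_l\alpha_l\operatorname{tr}BG^{-1}(\Pi_l-\Pi_l'). \tag{15}
$$

**(a)** Fix $m\ge d$. Take $\alpha_0=s_{m+1}$ and $\alpha_l=s_l-s_{l+1}$ for $d\le l\le m$. Then $BG^{-1}=\psi(B)$, where
$$
\psi(b)=\begin{cases}b/s_{m+1},&b\le s_{m+1}^2,\\ \sqrt b,&s_{m+1}^2\le b\le s_d^2,\\ b/s_d,&b\ge s_d^2.\end{cases}
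$$
Let $d\le l\le m$ and $i\le l<j$. On each of the three pieces of $[b_j,b_i]$, the difference quotient of $\psi$ is at least $1/(s_d+s_{l+1})$. For the middle piece, this holds because its upper end is at most $s_d^2$ and its lower end is at most $s_{l+1}^2$.

Hence (3) applies to $\psi(B)-B/(s_d+s_{l+1})$ and $\Pi_l$, and gives
$$
\operatorname{tr}\psi(B)(\Pi_l-\Pi_l')\ge\frac{\mathcal E_l(V_l')}{s_d+s_{l+1}}.
$$
Insert this in (15) and let $m$ increase. The term $l=d$ alone gives the bound on $\Psi_{d,\eta}$.

For the other two parts, suppose $D_\eta(A)\le y$. Abbreviate $\Pi=\Pi_d$, $\Pi'=\Pi_d'$ and $\mathcal E=\mathcal E_d(V_d')$.

**(b)** Take $\alpha_0=1$ and $\alpha_d=\theta>0$ in (15). Let $\xi=\operatorname{tr}B\Pi^\perp\Pi'$, which is at most $\nu_d(\eta)$ by Fan's theorem. Then
$$
y\ge\frac{\theta}{1+\theta}(\mathcal E+\xi)-\theta\xi,
\qquad\text{so}\qquad
\mathcal E\le(1+1/\theta)\,y+\theta\,\nu_d(\eta).
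$$
Optimize in $\theta$.

**(c)** We drop the index $d$ and the argument $\eta$ from $\kappa,\rho,J$. Put $a=s_d^2$, $b=s_{d+1}^2$, $\mu=2ab/(a+b)$ and $T=|B-\mu|$. Comparing eigenvalues gives
$$
B\le\frac{a+b}{a-b}\,T\le\kappa T .
$$
The operator $U=(\Pi-\Pi')^2$ commutes with $\Pi$, and $\operatorname{tr}\Pi U=\operatorname{tr}\Pi^\perp U$. Set
$$
\sigma^2=\|U\|,\qquad W=U(I-U),\qquad f=\operatorname{tr}TW .
$$
By (3), $\mathcal E=\operatorname{tr}TU\ge\delta_d\operatorname{tr}\Pi U\ge\delta_d\sigma^2$. Together with (a), this gives
$$
\sigma^2\le y/J,\qquad \mathcal E=f+\operatorname{tr}TU^2\le f+\kappa\sigma^2y. \tag{16}
$$
We may assume $\sigma>0$.

We test $A-\Sigma$ against the finite-rank operator
$$
H=-(\Pi'\,\Pi\,\Pi'^\perp+\Pi'^\perp\Pi\,\Pi').
$$
We have $\|H\|\le\|\Pi\,\Pi'^\perp\|\le\sigma$. Also $\operatorname{tr}H=\operatorname{tr}AH=0$, since $A$ commutes with $\Pi'$.

Let $S=\Pi\Pi'\Pi^\perp$. Then $\Pi\Pi'\Pi=\Pi(I-U)$, $SS^*=\Pi W$ and $S^*S=\Pi^\perp W$. Multiplying out gives
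$$
\Pi H\Pi=-2\Pi W,\qquad \Pi^\perp H\Pi^\perp=2\Pi^\perp W,\qquad \Pi H\Pi^\perp=(I-2U)S .
$$
It follows that
$$
\langle H,A-\Sigma\rangle=-\operatorname{tr}H(B-\mu)=2f. \tag{17}
$$
Write $H_{ij}=\langle u_i,Hu_j\rangle$. Split $b_i-b_j=(b_i-\mu)+(\mu-b_j)$ and use $\|I-2U\|\le1$ to get
$$
\sum_{i\le d<j}(b_i-b_j)H_{ij}^2\le\operatorname{tr}TSS^*+\operatorname{tr}TS^*S=f. \tag{18}
$$

Now take $(z_l,t_l)$ from Lemma 1(3) for the pair $(A+\eta,B)$, and put
$$
\xi_l=\frac{\langle z_l,Hz_l\rangle}{\|z_l\|^2},\qquad v=\sum_l\|z_l\|^2\xi_l^2 .
$$
Define $\widetilde H$ to agree with $H$ on the two diagonal blocks, and set $\widetilde H_{ij}=2b_jH_{ij}/(b_i+b_j)$ on the other two. Its symmetric part is $H$, so
$$
v\le\sum_l\|\widetilde H^*z_l\|^2=\operatorname{tr}\widetilde H^*B\widetilde H
=4\operatorname{tr}BW^2+\sum_{i\le d<j}\frac{4b_ib_j}{b_i+b_j}H_{ij}^2 .
$$
For $i\le d<j$ we have $2b_ib_j/(b_i^2-b_j^2)\le\rho$. Using (18), $W^2\le\sigma^2W$ and $B\le\kappa T$, we obtain
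$$
v\le2f(\rho+2\kappa\sigma^2).
$$

For $0<\theta<3/\sigma$, formula (4) and $|\xi_l|\le\sigma$ give
$$
\theta(t_l-1)\xi_l\le h(t_l,1)+e^{\theta\xi_l}-1-\theta\xi_l\le h(t_l,1)+\frac{\theta^2\xi_l^2}{2(1-\theta\sigma/3)} .
$$
Multiply by $\|z_l\|^2$, sum, use (17), and optimize in $\theta$. The result is
$$
2f\le\sqrt{2vy}+\frac{\sigma y}{3}\le f+y(\rho+2\kappa\sigma^2)+\frac{\sigma y}{3}.
$$
By (16), $\mathcal E\le y(\rho+3\kappa\sigma^2+\sigma/3)$ with $\sigma^2\le y/J$. This is (c). $\square$

### Proof of Theorem 3

**(i)** For each $\eta$ we have $y_{n,\eta}(x_n)\to y$. Hence $\limsup_n\bar q_n(x_n)\le\Psi_{d,\eta}(y')$ for all $\eta>0$ and $y'>y$. This proves the upper bound.

For the lower bound, fix $0<y_0<y_1<y$ and $\varepsilon<\varepsilon'<\Psi_d(y_0)$. It suffices to show that $q_n(x_n)\ge\varepsilon$ for large $n$. Take $\eta_m\downarrow0$. By the definition of $\Psi_d$, there are operators $A_m\ge0$ with $D_{\eta_m}(A_m)\le y_0$, and leading $d$-spaces $V^m$ of $A_m$ with $\mathcal E_d(V^m)>\varepsilon'$.

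*Step 1: a limiting operator.* Compress to a line using Lemma 1(1), and apply (4). This gives
$$
A_m\le\theta^{-1}\big(y_0+e^\theta(\Sigma+\eta_m)\big)\qquad\text{for all }\theta>0 .
$$
So $(A_m)$ is bounded. In infinite dimension, it also follows that the compression of $A_m$ to $V_p^\perp$ tends to $0$ in norm as $m,p\to\infty$. By positivity, so do the off-diagonal blocks. In either case a subsequence converges in norm to some $A\ge0$.

Since $g(s)\ge\|\Delta\|_{\rm HS}^2/\|C_s\|$, the Hilbert–Schmidt norms of the $A_m$ are bounded. Thus $A$ is Hilbert–Schmidt. Monotonicity in $\eta$ and lower semicontinuity give $D_\eta(A)\le y_0$ for every $\eta>0$.

*Step 2: a limiting subspace.* We find a leading $d$-space $V$ of $A$ such that $\mathcal E_d(V)>\varepsilon$ and $V\subset\operatorname{ran}A+\operatorname{ran}\Sigma$.

Let $v_{m,1},\dots,v_{m,d}$ be ordered orthonormal eigenvectors of $A_m$ spanning $V^m$. If $\lambda_i(A)>0$, then $v_{m,i}=A_mv_{m,i}/\lambda_i(A_m)$ converges along a subsequence, because $A$ is compact. If $\lambda_d(A)>0$, or if $\dim\mathcal H<\infty$, all $d$ vectors converge along a subsequence. We then let $V$ be the span of the limits. In finite dimension the inclusion holds because $\operatorname{ran}\Sigma=\mathcal H$.

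Otherwise $\mathcal H$ is infinite-dimensional and $A$ has rank $d_0<d$. The first $d_0$ limits span $\operatorname{ran}A$. Take
$$
V=\operatorname{ran}A+\operatorname{span}(u_{p+1},\dots,u_{p+d-d_0}).
$$
As $p\to\infty$ the two summands become asymptotically orthogonal, and
$$
\operatorname{tr}\Sigma\Pi_V\to\operatorname{tr}\Sigma\Pi_{\operatorname{ran}A}\le\liminf_m\operatorname{tr}\Sigma\Pi_{V^m}.
$$
A large $p$ gives the required space.

*Step 3: opening a gap.* For $\theta>0$, the operator $A^\theta=A+\theta\Pi_V$ has a gap at $d$, and $V$ is its only leading $d$-space. By Step 2 we can write $\Pi_V=(A-\Sigma)S_1+\Sigma S_2$ with bounded $S_1,S_2$.

Let $C_s=(1-s)\Sigma+sA+\eta$. Replacing $A$ by $A^\theta$ increases $C_s$, and $(1-s)\operatorname{tr}\Sigma C_s^{-1}\Sigma\le\operatorname{tr}\Sigma$. Minkowski's inequality therefore gives
$$
\sqrt{D_\eta(A^\theta)}\le(1+\theta\|S_1\|)\sqrt{y_0}+\theta\|S_2\|\sqrt{\operatorname{tr}\Sigma}.
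$$
Fix $\theta$ so small that $D_\eta(A^\theta)\le y_1$ for all $\eta>0$.

*Step 4: the distribution.* Take $(z_l,t_l)$ from Lemma 1(3) for $(A^\theta+\eta,\Sigma+\eta)$. Put $\Gamma=\Sigma^{1/2}(\Sigma+\eta)^{-1/2}$ and $z_l'=\Gamma z_l$. Then
$$
\sum_lz_l'\otimes z_l'=\Sigma,\qquad
A':=\sum_lt_l\,z_l'\otimes z_l'=\Sigma+\Gamma(A^\theta-\Sigma)\Gamma,\qquad
\sum_l\|z_l'\|^2h(t_l,1)\le y_1 .
$$
Since $\Sigma$ is injective, $\Gamma\to I$ strongly as $\eta\to0$. As $A^\theta-\Sigma$ is compact, $A'\to A^\theta$ in norm. The leading projector is continuous at an operator with a gap. We can thus fix $\eta$ so that every positive compact operator near $A'$ has a unique leading $d$-space, with excess risk above $\varepsilon$.

Let $P$ put mass $\|z_l'\|^2/M$ at $\sqrt Mz_l'/\|z_l'\|$ and the remaining mass at $0$. Its covariance is $\Sigma$. Let $t$ be the function equal to $t_l$ at the $l$-th atom and to $1$ at $0$. Put $\bar t=\int t\,dP$ and $dQ=t\,dP/\bar t$. The covariance of $Q$ is $A'/\bar t$. With $\mathcal K=\mathrm{KL}(Q\|P)$,
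$$
\frac{y_1}{M}\ge\int h(t,1)\,dP=\bar t\,\mathcal K+h(\bar t,1)\ge1-e^{-\mathcal K},
$$
where the last step is (4). Hence $\mathcal K<r$.

Choose $r'\in(\mathcal K,r)$. By the law of large numbers, for real and for Hilbert–Schmidt valued variables, the event
$$
\Big\{\mathcal E_d(V_{n,d})>\varepsilon,\quad \sum_{i=1}^n\log\frac{dQ}{dP}(X_i)\le nr'\Big\}
$$
has probability tending to $1$ under $Q$. Under $P$, its probability is therefore eventually at least $e^{-nr'}/2>e^{-x_n}$. This proves $q_n(x_n)\ge\varepsilon$.

**(ii)** For fixed $\eta$ we have $y_{n,\eta}(x_n)\sim Mx_n/n\to0$. Lemma 3(c) gives $\limsup_n n\bar q_n(x_n)/x_n\le M\rho_d(\eta)$. Letting $\eta\to0$ proves the upper bound.

For the lower bound, let $1\le p\le\min(d,\dim\mathcal H-d)$. Pair $u_{d+1-i}$ with $u_{d+i}$ for $1\le i\le p$, and call their eigenvalues $a_i>b_i$. Put mass $(a_i+b_i)/(2M)$ at each of the two points
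$$
\sqrt{\frac{M}{a_i+b_i}}\ \big(\sqrt{a_i}\,u_{d+1-i}\pm\sqrt{b_i}\,u_{d+i}\big).
$$
Put mass $\lambda_j/M$ at $\sqrt Mu_j$ for each unpaired $j$, and the remaining mass at $0$. This law has covariance $\Sigma$.

The operator $\Sigma_n$ is diagonal apart from $p$ blocks of size two. The off-diagonal entry $\zeta_i$ of block $i$ is an average of $n$ i.i.d. centered bounded variables with variance $v_i=Ma_ib_i/(a_i+b_i)$.

Suppose $\|\Sigma_n-\Sigma\|_{\rm HS}\le\xi$, where $\xi<\delta_d/2$ is small. Then $V_{n,d}$ is spanned by $u_1,\dots,u_{d-p}$ and the top eigenvector of each block. That eigenvector makes an angle $\alpha_i$ with $u_{d+1-i}$, where $\tan2\alpha_i=2\zeta_i/(a_i-b_i+O(\xi))$. Hence
$$
\mathcal E_d(V_{n,d})=\sum_{i=1}^p(a_i-b_i)\sin^2\alpha_i=(1+O(\xi))\sum_{i=1}^p\frac{\zeta_i^2}{a_i-b_i}. \tag{19}
$$
By McDiarmid's inequality, the condition on $\Sigma_n$ fails with probability exponentially small in $n$. This probability is $o(e^{-x_n})$.

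Take $p=1$. For bounded i.i.d. variables and $1\ll x_n\ll n$, the moderate deviation theorem [5, Theorem 3.7.1] gives
$$
\log\mathbb P\big(\zeta_1^2>2\theta v_1x_n/n\big)\sim-\theta x_n\qquad(0<\theta<1).
$$
Since $2v_1/\delta_d=M\rho_d(0)$, we get $\liminf_n nq_n(x_n)/x_n\ge\theta(1-O(\xi))M\rho_d(0)$. Let $\xi\to0$ and $\theta\to1$.

For the example after Theorem 3, take $p=d$. The $\zeta_i$ are uncorrelated, so (19) and the multivariate central limit theorem give the stated chi-square limit.

**(iii)** By Lemma 3(a), $\Psi_d(y)\le\kappa_d(0)y$ for all $y$. By (i), $\kappa_d(0)$ has the required property.

Conversely, let $A$ be obtained from $\Sigma$ by replacing both $\lambda_d$ and $\lambda_{d+1}$ with $\mu=\sqrt{\lambda_d\lambda_{d+1}}$. For every $\eta>0$,
$$
D_\eta(A)\le h(\mu,\lambda_d)+h(\mu,\lambda_{d+1})=J_d(0)<M .
$$
The space $\operatorname{span}(u_1,\dots,u_{d-1},u_{d+1})$ is a leading $d$-space of $A$, and its excess risk is $\delta_d$. Hence $\Psi_d(J_d(0))\ge\delta_d$. By (i), $\liminf_nq_n(nr)\ge\delta_d$ whenever $M(1-e^{-r})>J_d(0)$. Letting $M(1-e^{-r})$ decrease to $J_d(0)$ shows that any valid $\kappa$ is at least $\delta_d/J_d(0)=\kappa_d(0)$. $\square$
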